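\documentclass[11pt,hidelinks]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Emp}{\widehat{\mathcal{T}}}
\newcommand{\ts}{\theta^*}
\newcommand{\pilot}{\widehat{\theta}}
\newcommand{\sbar}{\bar{\sigma}}
\newcommand{\Mdp}{\mathcal{M}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tpre}{T_{\mathrm{pre}}}
\newcommand{\Ton}{T_{\mathrm{on}}}
\newcommand{\Toff}{T_{\mathrm{off}}}

\begin{document}

\begin{center}
{\bf\LARGE $Q$-learning with data-dependent stepsizes:\\[4pt]
Sharp $\ell_\infty$-bounds and a dimension threshold}

\vspace*{0.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Wainwright's sandwich bound for stochastic approximation holds on every sample path and for every stepsize sequence. This raises the question of whether fitting the stepsizes to the data can remove the suboptimal dependence of $Q$-learning on the horizon $H=1/(1-\gamma)$. We answer it, up to logarithmic factors, for synchronous $Q$-learning with scalar stepsizes in $[0,1]$. If each stepsize may depend on the current sample, then the worst-case number of iterations needed for $\ell_\infty$-error $\epsilon\le 1$ with $D$ state-action pairs is
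\[
\min\big\{H^4/\epsilon^2,\; H^3/\epsilon^2+HD\big\}.
\]
Seeing future samples gives no further gain. If each stepsize may depend only on earlier samples, then $H^4/\epsilon^2$ iterations are necessary even for logarithmic $D$. Thus stepsizes can make $Q$-learning minimax optimal, but only by using the current sample, and only when $D$ is at most about $H^2/\epsilon^2$. In high dimensions, we give a two-state problem on which Wainwright's upper bound is within a universal constant of the error of the best stepsizes chosen in hindsight.
\end{abstract}

\section{Introduction}

The $Q$-learning algorithm~\cite{WatDay92} is a stochastic approximation method for solving the Bellman equation of a Markov decision process (MDP). Its behavior is known to be sensitive to the stepsizes. For instance, the choice $1/k$ can need a number of iterations exponential in the effective horizon $H=1/(1-\gamma)$, whereas more slowly decaying choices need only polynomially many~\cite{EveMan03}.

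Wainwright~\cite{Wai19a} analyzed $Q$-learning through a general sandwich relation for cone-contractive operators. On a hard example, his bounds guarantee $\ell_\infty$-error $\epsilon$ after about $H^4/\epsilon^2$ iterations, and his simulations agree with this scaling. The minimax complexity, attained by model-based methods, is $H^3/\epsilon^2$~\cite{AzaMunKap12}. Li et al.~\cite{Li24} later proved that about $H^4/\epsilon^2$ iterations always suffice, and that they are necessary for constant and rescaled linear stepsizes.

A distinctive feature of the sandwich relation is that it involves no probability. For any stepsizes $\lambda_k\in(0,1)$ and any realization of the noise $W_k$, it bounds the error in terms of the filtered noise
\begin{align}
\label{EqnFilter}
P_{k+1}=(1-\lambda_k)P_k+\lambda_kW_k .
\end{align}
It therefore remains valid when the stepsizes are chosen after looking at the noise, with the aim of keeping $P_k$ small. The existing lower bounds say nothing about such choices. How much can they improve the guarantees for $Q$-learning?

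This paper determines the answer up to logarithmic factors (Theorem~\ref{ThmMain}). It depends on when the stepsize is chosen, and on the number $D$ of state-action pairs. Rules that commit to $\lambda_k$ before seeing the $k$th sample gain nothing once $D$ is logarithmically large. Rules that see the $k$th sample undergo a transition when the number of iterations $n$ is about $HD$. Below this threshold, with high probability, \emph{every} stepsize sequence has error at least of order $H^2/\sqrt n$ on a suitable MDP. Above it, an explicit rule attains the minimax error $H^{3/2}/\sqrt n$ on every MDP. Both statements refer to the regime $n\gtrsim H^3$, in which errors below one are attainable.

Section~\ref{SecMain} defines the classes of stepsize rules and states the characterization. Section~\ref{SecBounds} presents the lower bounds (Theorem~\ref{ThmLower}) and the upper bound (Theorem~\ref{ThmUpper}) behind it, and compares them with past work. Section~\ref{SecDiscussion} lists open questions. The main proofs are in the appendices.

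\section{The complexity of data-dependent stepsizes}
\label{SecMain}

We first recall the synchronous model, and then state our main result. Throughout, $c$ and $C$ denote positive universal constants whose values can change between occurrences. We make no attempt to optimize them.

\subsection{Background and problem set-up}

Consider an MDP with finite state space $\mathcal X$, finite action space $\mathcal U$, discount factor $\gamma\in(0,1)$, and a known reward function $r$ with values in $[-1,1]$. We write $z=(x,u)$ for a state-action pair and set $D=|\mathcal X||\mathcal U|$. The $k$th sample $X_k$ consists of one next state $X_k(z)$ for each pair $z$, drawn from the transition law of $z$. As in~\cite{Wai19a}, these draws are independent over both $k$ and $z$. They define the empirical Bellman operator
\[
\Emp_k(\theta)(z)=r(z)+\gamma\max_{u\in\mathcal U}\theta\big(X_k(z),u\big),
\]
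which is a $\gamma$-contraction in the $\ell_\infty$-norm. The optimal $Q$-function $\ts$ is the fixed point of its expectation. The effective noise $W_k=\Emp_k(\ts)-\ts$ has mean zero, and we let $\sigma(z)$ be the standard deviation of $W_k(z)$.

Synchronous $Q$-learning is the recursion
\begin{align}
\label{EqnQ}
\theta_1=0,\qquad \theta_{k+1}=(1-\lambda_k)\theta_k+\lambda_k\Emp_k(\theta_k),\qquad k=1,\dots,n,
\end{align}
with scalar stepsizes $\lambda_k\in[0,1]$. All entries of $\ts$ and of the iterates lie in $[-H,H]$.

A \emph{stepsize rule} may use $n$, $\gamma$, $\mathcal X$, $\mathcal U$, $r$ and an independent random seed. We place no limit on its memory or computation, but it is not given the transition laws. We call the rule
\begin{itemize}
\item \emph{predictable} if $\lambda_k$ depends on the data only through $X_1,\dots,X_{k-1}$;
\item \emph{online} if $\lambda_k$ depends on the data only through $X_1,\dots,X_k$;
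\item \emph{offline} if $\lambda_k$ may depend on all of $X_1,\dots,X_n$.
\end{itemize}
Deterministic schedules and Kesten's rule~\cite{Kes58} are predictable. Scalar versions of AdaGrad~\cite{Duc11}, which normalize by a sum that includes the current update, are online.

Let $\Tpre$, $\Ton$ and $\Toff$ denote the smallest $n$ for which some rule in the corresponding class guarantees $\E\|\theta_{n+1}-\ts\|_\infty\le\epsilon$ on every $\gamma$-discounted MDP with at most $D$ pairs. A guarantee for one value of $n$ extends to all larger values, by padding with zero stepsizes.

\subsection{A characterization and its consequences}

\begin{theorem}
\label{ThmMain}
Let $H\ge C$, $\epsilon\in(0,1]$ and $D\ge2$, and define
\[
\Psi=\min\Big\{\frac{H^4}{\epsilon^2},\;\frac{H^3}{\epsilon^2}+HD\Big\}
\qquad\text{and}\qquad \ell=\log\frac{DH}{\epsilon}.
\]
\begin{enumerate}
\item[(a)] Online and offline rules satisfy $\;c\,\Psi/\ell\le\Toff\le\Ton\le C\ell^5\,\Psi$.
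\item[(b)] If $D\ge C\log(H/\epsilon)$, then predictable rules satisfy $\;cH^4/\epsilon^2\le\Tpre\le C\ell^5H^4/\epsilon^2$.
\end{enumerate}
\end{theorem}
\noindent Appendix~\ref{AppMain} derives this result from Theorems~\ref{ThmLower} and~\ref{ThmUpper} below.

Dropping logarithms, and assuming $D\ge C\log(H/\epsilon)$, we obtain three regimes.
\begin{center}
\begin{tabular}{lccc}
\toprule
& $D\le H^2/\epsilon^2$ & $H^2/\epsilon^2\le D\le H^3/\epsilon^2$ & $D\ge H^3/\epsilon^2$\\
\midrule
Predictable stepsizes & $H^4/\epsilon^2$ & $H^4/\epsilon^2$ & $H^4/\epsilon^2$\\
Online or offline stepsizes & $H^3/\epsilon^2$ & $HD$ & $H^4/\epsilon^2$\\
Arbitrary estimators~\cite{AzaMunKap12} & $H^3/\epsilon^2$ & $H^3/\epsilon^2$ & $H^3/\epsilon^2$\\
\bottomrule
\end{tabular}
\end{center}
Seeing the current sample can save a full factor of $H$, while seeing all future samples saves only logarithms. The middle regime is also unusual. Each iteration samples every pair, and so the usual iteration bounds depend on $D$ only through $\log D$. Here the optimal number of iterations is linear in $D$.

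The following heuristic locates the threshold. To forget the initialization, the stepsizes must sum to at least about $H$. A typical iterate therefore averages only about $m=n/H$ samples, and its entries fluctuate by $\sigma/\sqrt m$. The maximum over actions turns this fluctuation into a bias, which accumulates over the horizon. On the other hand, reweighting each sample by a bounded scalar can shift the mean noise by about $\sigma/\sqrt D$ in all $D$ entries at once, with any desired signs. The shift can offset the fluctuation when $m\gtrsim D$, that is, when $n\gtrsim HD$.

\section{Lower and upper bounds for $Q$-learning}
\label{SecBounds}

We now state the non-asymptotic results on the two sides of the threshold.

\subsection{Lower bounds on a family of hard problems}
\label{SecHard}

Our basic example is a variant of those in~\cite{AzaMunKap12,Wai19a,Li24}. It has two states, a root and a sink, and $A$ identical actions. The sink is absorbing and has reward $-1$. The root has reward $0$, and each action leads from it to the sink with probability $1-\gamma$.

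To cover problems with few actions, we also allow the root to be expanded into a tree. For integers $A\ge2$ and $L\ge1$, set
\[
M=A^L,\qquad \Gamma=\gamma^L,\qquad q=1-\Gamma,\qquad h=1/q\in[H/L,H].
\]
The MDP $\Mdp_{A,L}$ has actions $1,\dots,A$. Its states are the sink and the words of length less than $L$ over the actions, with the empty word as root. The sink is as above, and all other rewards are zero. At a word $x$ of length less than $L-1$, action $u$ leads to the word $xu$. We call the $M$ pairs $(x,u)$ with $x$ of length $L-1$ the \emph{leaves}. From a leaf, the next state is the sink with probability $q$, and the root otherwise.

The number of pairs is $D=A+\sum_{i=1}^LA^i\le2M$. Taking $L=1$ recovers the two-state example, with $h=H$ and $D=2A$.

\begin{theorem}
\label{ThmLower}
There are universal constants $c>0$ and $R_0$ such that the following statements hold on $\Mdp_{A,L}$ whenever $h\ge10$ and $n\ge2$.
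\begin{enumerate}
\item[(a)] \emph{(Stepsizes chosen in hindsight.)} Let $R=hD/(n\log n)$, and suppose that $R\ge R_0$ and $n\ge h^2\log R$. With probability at least $1-1/n$, we have
\begin{align}
\label{EqnLower}
\|\theta_{n+1}-\ts\|_\infty\ge c\,Hh\sqrt{\frac{\log R}{n}}
\end{align}
simultaneously for all $(\lambda_1,\dots,\lambda_n)\in[0,1]^n$. On the same event, the bound also holds for every convex combination of $\theta_1,\dots,\theta_{n+1}$.
\item[(b)] \emph{(Predictable stepsizes.)} Let $L=1$ and $R=D/\log n$, and suppose that $R\ge R_0$ and $n\ge h^2\log R$. For every predictable rule, even one that knows the MDP, the bound~\eqref{EqnLower} holds with probability at least $1-1/n$.
\end{enumerate}
\end{theorem}
\noindent The proof is in Appendix~\ref{AppLower}.

In part (a), the stepsizes, the stopping time and any Polyak--Ruppert averaging weights may be optimized with full knowledge of the data and of $\ts$. Many actions are not needed for this conclusion. With $A=2$ and $H\ge10\log_2D$, the error is at least $cH^2/(\sqrt n\log D)$ whenever $n\ge H^2\log D$ and $n\log n\le cHD/\log D$.

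The logarithm in~\eqref{EqnLower} lets us match Wainwright's upper bound up to a constant.

\begin{corollary}[Optimality of the rescaled linear stepsize]
Consider $\Mdp_{A,1}$ with $H\ge10$, $D\ge n^2$ and $n\ge CH^2\log^3D$. Let $\theta^{\mathrm{lin}}_{n+1}$ be the iterate obtained with $\lambda_k=1/(1+(1-\gamma)k)$. Then
\[
cH^2\sqrt{\frac{\log D}{n}}
\le\E\Big[\min_{\lambda\in[0,1]^n}\|\theta_{n+1}-\ts\|_\infty\Big]
\le\E\|\theta^{\mathrm{lin}}_{n+1}-\ts\|_\infty
\le CH^2\sqrt{\frac{\log D}{n}}.
\]
\end{corollary}
\begin{proof}
We have $D^{1/4}\le R\le D$ in Theorem~\ref{ThmLower}(a), which gives the first inequality. The function $\ts$ equals $-H$ at the sink and $-H+H/(1+\gamma)$ at the root. Hence its span is at most $H$, and $\max_z\sigma(z)\le\sqrt H$. With these values, Corollary~3 of~\cite{Wai19a} bounds the expected error of $\theta^{\mathrm{lin}}_{n+1}$ by
$C\{H^2/n+H^2\sqrt{\log(2D)/n}+H^3\log(Dn)/n\}$.
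The middle term dominates under our assumptions.
\end{proof}

\paragraph{An example with few actions.}
Part (b) is false if $A$ stays fixed as $n$ grows. To see this, consider $\Mdp_{A,1}$ with $H\ge10$, and measure the root entries relative to the sink entry, so that their target is $H/(1+\gamma)$. A unit step in which all $A$ actions lead to the sink sets them all to $1$. After $t$ further unit steps in which none does, they equal $H(1-\gamma^{t+1})$. Take the first $t$ at which this reaches the target, and shorten the last step so as to land on it exactly.

Since $\gamma^t>\gamma/(1+\gamma)\ge1/3$, this fixed pattern of at most $H$ stepsizes succeeds with probability at least $(3H)^{-A}$. A predictable rule can take $\lceil n/2\rceil$ unit steps to make the sink accurate, repeat the pattern until it succeeds, and then use zero stepsizes. Its expected error on this MDP is exponentially small in $n$.

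\subsection{A rule that uses the current sample}
\label{SecRule}

We next show that the threshold in Theorem~\ref{ThmLower}(a) cannot be improved beyond logarithms. Let $N=\lfloor n/3\rfloor$. The rule sets $\lambda_k=0$ for $k\le2N$, and proceeds in three phases.

\begin{enumerate}
\item From the first $N$ samples, it computes a pilot estimate $\pilot$ by model-based $Q$-iteration, with entries clipped to $[-H,H]$.
\item From the next $N$ samples, it computes the sample mean $\widehat\mu(z)$ and the unbiased sample variance $\widehat\sigma^2(z)$ of $\Emp_k(\pilot)(z)$, for each pair $z$.
\item For $k>2N$, it forms the signs and standardized samples
\[
\chi_k(z)=\operatorname{sign}\big(\theta_k(z)-\pilot(z)\big)\in\{-1,1\},
\qquad
\psi_k(z)=\frac{\Emp_k(\pilot)(z)-\widehat\mu(z)}{\widehat\sigma(z)+1},
\]
with $\operatorname{sign}(0)=1$. Writing $[\,\cdot\,]$ for projection onto $[-\frac12,\frac12]$, it uses the stepsize
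\begin{align}
\label{EqnRule}
\lambda_k=\lambda\Big(1-\Big[\kappa\sum_z\chi_k(z)\psi_k(z)\Big]\Big),
\qquad
\lambda=\frac{6H\log n}{n},\quad\kappa=17\sqrt{\lambda\log n}.
\end{align}
\end{enumerate}
In words, a sample receives slightly less weight when its noise, summed over all entries, pushes the iterate away from the pilot.

\begin{theorem}
\label{ThmUpper}
Suppose that $n\ge2$ and $n\ge C(H^3+HD)\log^4n$. On every MDP with $D$ pairs, $Q$-learning with the online rule~\eqref{EqnRule} satisfies
\[
\E\|\theta_{n+1}-\ts\|_\infty\le C\,\frac{H^{3/2}\log n}{\sqrt n}.
\]
\end{theorem}
\noindent The proof is in Appendix~\ref{AppUpper}.

The pilot is already minimax optimal, so we do not propose this rule as a practical method. The theorem shows that one scalar per iteration suffices to make all $D$ entries of the recursion~\eqref{EqnQ} as accurate as the pilot, up to a logarithm, once $n$ exceeds about $HD$. By Theorem~\ref{ThmLower}(a), below that threshold not even knowledge of $\ts$ makes this possible.

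The adjustment is also small. For a fixed MDP we have $|\lambda_k/\lambda-1|\le2\kappa HD\to0$ in the third phase, and yet the constant stepsize $\lambda$ itself is subject to Theorem~\ref{ThmLower}(b).

\subsection{Comparison to past work}

\paragraph{Lower bounds for $Q$-learning.}
The bias caused by maximizing over noisy estimates was pointed out by Thrun and Schwartz~\cite{ThrSch93}. The closest result to ours is that of Li et al.~\cite{Li24}, who turned this bias into an $H^4/\epsilon^2$ lower bound, up to logarithms, on an MDP with four states and two actions. Their bound covers constant and rescaled linear stepsizes. The same two families are treated in the federated lower bound of Salgia and Chi~\cite{SalChi24} and in the recent monograph~\cite{Chen26}. In the asynchronous setting, Peng~\cite{Pen26} also allows a constant stepsize selected from preliminary data, and notes that his statement does not cover general online rules.

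Theorem~\ref{ThmLower} uses larger MDPs than~\cite{Li24}. In return, it covers arbitrary data-dependent stepsizes, holds with high probability, and captures the factor $\sqrt{\log D}$. Theorem~\ref{ThmUpper} shows that a large MDP is unavoidable in part (a).

\paragraph{Upper bounds.}
Variance-reduced $Q$-learning~\cite{Wai19b} attains the minimax rate by changing the update. We are not aware of an earlier result that attains it for all MDPs with the update~\eqref{EqnQ} left unchanged, or that identifies the threshold $HD$.

\paragraph{Techniques.}
Tilting the weight of a sample against the signs of the current errors is an idea from online discrepancy theory. The rule~\eqref{EqnRule} is modeled on the thinning strategy of Dwivedi et al.~\cite{Dwi19}, and related balancing ideas have been used to order the samples in stochastic gradient descent~\cite{Lu22}. Our analysis of the rule follows the pathwise induction of~\cite{Wai19a}.

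In the lower bound, reading the averaging weights as a Markov chain is in the spirit of Cominetti et al.~\cite{Com14}. The uniform estimate in Appendix~\ref{AppHindsight} is a one-sided analogue, for sparse variables, of results on large balls inside random polytopes~\cite{Lit05}.

\section{Discussion}
\label{SecDiscussion}

We have determined, up to logarithmic factors, how much the worst-case guarantees for synchronous $Q$-learning can be improved by choosing its stepsizes from the data. The gap to model-based methods observed in~\cite{Wai19a} persists for all predictable rules beyond logarithmic dimension, and for all rules in high dimensions. In low dimensions, it can be closed by using the current sample.

Several questions remain. Our results concern one scalar stepsize in $[0,1]$ per iteration, and do not cover entrywise, negative or larger stepsizes. We have not determined $\Tpre$ when $D$ is smaller than logarithmic. It would also be interesting to know whether a simple rule with no pilot estimate can reach the threshold $HD$. Finally, the sandwich relation holds for general cones, and one can ask which quantity replaces $D$ for the cone of positive semidefinite matrices.

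\appendix

\section{Proof of Theorem~\ref{ThmLower}}
\label{AppLower}

We first prove a deterministic lower bound on the error in terms of the largest entry of the filtered noise. It can be viewed as a converse to the sandwich relation on $\Mdp_{A,L}$. We then show that the stepsizes cannot make this largest entry small.

\subsection{A pathwise lower bound}

Unrolling the recursion~\eqref{EqnQ} gives
\begin{align}
\label{EqnUnroll}
\theta_k=\sum_{j=1}^{k-1}\Lambda_{kj}\Emp_j(\theta_j),
\qquad\text{where}\qquad
\Lambda_{kj}=\lambda_j\prod_{i=j+1}^{k-1}(1-\lambda_i).
\end{align}
We view $\Lambda$ as a square matrix of size $n+1$. In this subsection we use only that it is non-negative and strictly lower triangular, with row sums at most one. Replacing its last row by a convex combination of its rows preserves these properties. Our conclusions therefore also hold with $\theta_{n+1}$ replaced by any convex combination of the iterates.

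The entries of $\theta_k$ at the sink are all equal. We write their value as $-H+H\beta_k$, so that $H\beta_k$ is the error at the sink. Let $g_k$ be obtained by subtracting this value from every entry of $\theta_k$. For each pair $z$ outside the sink,
\begin{align}
\label{EqnCentered}
g_k(z)=\sum_{j<k}\Lambda_{kj}\Big\{1+\gamma\max_ug_j\big(X_j(z),u\big)\Big\},
\end{align}
and so $0\le g_k\le H$ by induction. Let $G_k$ be the largest entry of $g_k$ at the root. The corresponding quantity for $\ts$ solves $G^*=Hq+\Gamma^2G^*$, so that $G^*=H/(1+\Gamma)$. Considering the root, we have
\begin{align}
\label{EqnRoot}
\|\theta_k-\ts\|_\infty\ge G_k-G^*+H\beta_k .
\end{align}

For a leaf $a$, let $\xi_j(a)$ be the indicator that $X_j(a)$ is the sink. These are independent Bernoulli$(q)$ variables, and they carry all the randomness in the data. Define
\[
w_{kj}=(\Lambda^L)_{kj}\,\frac{G_j}{H}
\qquad\text{and}\qquad
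Z_k=\max_{a}\sum_{j<k}w_{kj}\big(q-\xi_j(a)\big).
\]
The weights satisfy $w_{kj}\ge0$ and $\sum_jw_{kj}\le1$.

\begin{lemma}[Pathwise lower bound]
\label{LemPath}
Let $h\ge10$, let $m\ge20n/h$ be an integer, and let $v\in(0,q]$. Suppose that for every $k\le n+1$,
\begin{align}
\label{EqnCond}
Z_k\ge-\frac{v}{100},
\qquad\text{and}\qquad
Z_k\ge v\quad\text{whenever}\quad\sum_{j\ge k-m}w_{kj}\ge\frac18 .
\end{align}
Then $\|\theta_{n+1}-\ts\|_\infty\ge Hhv/200$.
\end{lemma}

\begin{proof}
The data and the stepsizes are fixed throughout this proof. Let $(I_t)$ be an auxiliary Markov chain on $\{0,\dots,n+1\}$. From $k\ge1$, it moves to $j\ge1$ with probability $\Lambda_{kj}$, and otherwise to the absorbing state $0$. Write $\mathbf E_k$ and $\mathbf P_k$ for the expectation and law when $I_0=k$. Set $J_t=I_{Lt}$, and let $\tau$ be the number of $t\ge1$ with $J_t\ne0$. We adopt the conventions $G_0=Z_0=0$ and $\beta_0=1$.

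\smallskip\noindent\emph{Step 1: the sink.}
Equation~\eqref{EqnUnroll} gives $\beta_k=\mathbf P_k(I_1=0)+\gamma\sum_{j\ge1}\Lambda_{kj}\beta_j$. Hence $\beta_k\ge\gamma\,\mathbf E_k\beta_{I_1}$, and $\beta_k=\mathbf E_k\gamma^\nu$, where $\nu$ is the number of $t\ge1$ with $I_t\ne0$. Since $\nu<L(\tau+1)$, it follows that
\begin{align}
\label{EqnClock}
\beta_k\ge\Gamma^t\,\mathbf E_k\beta_{J_t}\quad\text{for all $t\ge0$},
\qquad\text{and}\qquad
\beta_k\ge\Gamma\,\mathbf E_k\Gamma^{2\tau}.
\end{align}

\smallskip\noindent\emph{Step 2: the root.}
Fix a leaf $a$. Apply~\eqref{EqnCentered} along the path from the root to $a$, bounding each maximum from below by the entry on the path. This yields
\[
G_k\ge\sum_{t=1}^L\gamma^{t-1}\,\mathbf P_k(I_t\ne0)+\Gamma\sum_j(\Lambda^L)_{kj}\big(1-\xi_j(a)\big)G_j .
\]
The first sum is at least $Hq\,\mathbf P_k(J_1\ne0)$, and $Hq=(1-\Gamma^2)G^*$. Writing $1-\xi_j(a)=\Gamma+(q-\xi_j(a))$ and maximizing over $a$, we obtain
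\[
G_k\ge(1-\Gamma^2)G^*\,\mathbf P_k(J_1\ne0)+\Gamma^2\,\mathbf E_kG_{J_1}+\Gamma HZ_k .
\]
Iterating this inequality gives
\begin{align}
G_k&\ge G^*\big(1-\mathbf E_k\Gamma^{2\tau}\big)+\Gamma H\sum_{t\ge0}\Gamma^{2t}\,\mathbf E_kZ_{J_t}\notag\\
&\ge G^*-H\beta_k+\Gamma H\sum_{t\ge0}\Gamma^{2t}\,\mathbf E_kZ_{J_t},
\label{EqnReverse}
\end{align}
where the second line uses~\eqref{EqnClock} and $\Gamma(1+\Gamma)\ge1$.

Now $\sum_t\Gamma^{2t}\le h$, $hv\le1$ and $G^*\ge H/2$. The first condition in~\eqref{EqnCond} thus implies that $G_k\ge H(0.49-\beta_k)$. In particular, $G_j\ge H/4$ whenever $\beta_j\le1/5$.

\smallskip\noindent\emph{Step 3: most moves of the chain are short.}
If $\beta_{n+1}\ge1/200$, then the error at the sink is at least $H/200\ge Hhv/200$. Assume otherwise, start the chain at $n+1$, and let $t_0=\lfloor h\rfloor\ge h/1.1$. For $t\le t_0$ we have $\Gamma^t\ge(1-1/h)^h\ge1/3$. By~\eqref{EqnClock} and Markov's inequality, $\mathbf P(\beta_{J_t}>1/5)\le0.075$ for these $t$.

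The chain never increases. The number of times $t$ with $J_t-J_{t+1}>m$ is therefore at most $(n+1)/m\le h/10\le0.11\,t_0$. Defining
\[
\omega(k)=\mathbf P_k\big(J_1\ge k-m\text{ and }\beta_{J_1}\le1/5\big),
\]
we conclude that $\sum_{t<t_0}\mathbf E\,\omega(J_t)\ge\frac34t_0$. Since $\omega\le\frac12+\frac12\one\{\omega\ge\frac12\}$, this gives
\[
\sum_{t<t_0}\mathbf P\big(\omega(J_t)\ge1/2\big)\ge t_0/2 .
\]
If $\omega(k)\ge1/2$, then Step 2 shows that $\sum_{j\ge k-m}w_{kj}\ge1/8$, and so $Z_k\ge v$. Consequently,
\[
\sum_{t\ge0}\Gamma^{2t}\,\mathbf EZ_{J_t}\ge\frac{v}{9}\cdot\frac{t_0}{2}-\frac{hv}{100}\ge\frac{hv}{25}.
\]
The claim follows from~\eqref{EqnRoot} and~\eqref{EqnReverse}, because $\Gamma\ge0.9$.
\end{proof}

\subsection{Anti-concentration with predictable weights}

Let $\phi(x)=\min\{x,x^2\}$ for $x\ge0$.

\begin{lemma}[Predictable weights]
\label{LemAnti}
Let $q\le1/10$, $K\ge1$ and $s>0$. Let $\xi_j(a)$, for $j\le k$ and $a\le M$, be independent Bernoulli$(q)$ variables. Suppose that each weight $d_j\ge0$ is a function of $\{\xi_i(a):i<j,\ a\le M\}$, and set $\Phi=q\sum_j\phi(d_j/s)$. Then
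\[
\Prob\Big[K\le\Phi\le4K\ \text{ and }\ \max_{a\le M}\sum_jd_j\big(q-\xi_j(a)\big)\le\frac{Ks}{2}\Big]
\le\big(1-e^{-11K}\big)^M .
\]
\end{lemma}

\begin{proof}
Call the event $\mathcal E$. We first treat $M=1$ by a change of measure. Replace the weights by zero from the first index at which the partial sum defining $\Phi$ would exceed $4K$. This preserves predictability and changes nothing on $\mathcal E$, so we may assume that $\Phi\le4K$ always.

Put $\rho_j=\min\{d_j/s,1\}$. Let $\widetilde\Prob$ be the law under which $\xi_j$, given the past, is Bernoulli with parameter $q(1-\rho_j)$. Its density with respect to $\Prob$ is
\[
\mathcal L=\prod_j\Big(1+\rho_j\frac{q-\xi_j}{1-q}\Big).
\]
Under $\Prob$, the $j$th factor has conditional second moment $1+q\rho_j^2/(1-q)$, and $\rho_j^2\le\phi(d_j/s)$. It follows that $\E[\mathcal L^2e^{-\Phi/(1-q)}]\le1$, and hence $\E\mathcal L^2\le e^{5K}$.

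Under $\widetilde\Prob$, the term $d_j(q-\xi_j)$ has conditional mean $sq\,\phi(d_j/s)$. Its conditional variance is at most $d_j^2q(1-\rho_j)\le s^2q\,\phi(d_j/s)$. Thus $S=\sum_jd_j(q-\xi_j)-s\Phi$ has mean zero and variance at most $4Ks^2$. On $\mathcal E$ we have $S\le-Ks/2$, so Cantelli's inequality gives $\widetilde\Prob(\mathcal E)\le16/(16+K)\le16/17$. By Cauchy--Schwarz,
\[
\Prob(\mathcal E^c)\ge\frac{\widetilde\Prob(\mathcal E^c)^2}{\E\mathcal L^2}\ge\frac{e^{-5K}}{289}\ge e^{-11K}.
\]

For general $M$, the sums for different $a$ are dependent through the weights. We handle this by backward induction. Let $F_k(d_{1:k};x_{1:k})$ be the indicator of the one-coordinate event, for weights $d_{1:k}$ and outcomes $x_{1:k}\in\{0,1\}^k$. Define
\[
F_{j-1}(d_{1:j-1};x_{1:j-1})=\sup_{d_j\ge0}\ \E_{x_j\sim\mathrm{Ber}(q)}F_j(d_{1:j};x_{1:j}).
\]
Each $F_j$ takes finitely many values, so the suprema are attained. Hence $F_0$ is the probability of the one-coordinate event for some predictable weights, and $F_0\le1-e^{-11K}$.

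In the $M$-coordinate problem, given the past, the weight $d_j$ is fixed and the variables $\xi_j(a)$ are independent. The product $\prod_aF_j(d_{1:j};\xi_{1:j}(a))$ is therefore a supermartingale. It starts at $F_0^M$ and ends at the indicator of $\mathcal E$.
\end{proof}

\subsection{Choice of parameters}

In both parts of the theorem, we take
\[
K=\frac{\log R}{44},\qquad m=\lceil20nq\rceil,\qquad v=\frac{1}{100}\sqrt{\frac{Kq}{m}},
\]
with $R_0$ large enough that $K\ge1$. The assumption $n\ge h^2\log R$ gives $m\le21nq$ and $K\le qm$. It follows that $c\sqrt{(\log R)/n}\le v\le q/100$. By Lemma~\ref{LemPath}, it remains to verify~\eqref{EqnCond} with probability at least $1-1/n$.

\subsection{Proof of part (a)}
\label{AppHindsight}

Extend $\xi_j(a)$ to indices $j\le0$ by independent copies. For $k\le n+1$, let $B_k=\{k-m,\dots,k-1\}$, and consider the set of leaves
\[
\mathcal A_k=\Big\{a:\ \frac1m\sum_{j\in B_k}\big(q-\xi_j(a)\big)>50v\Big\}.
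\]
This set does not depend on the stepsizes. The leaves belong to it independently, with a common probability $p$. Apply Lemma~\ref{LemAnti} to one coordinate, with $m$ unit weights and $s=\sqrt{qm/K}\ge1$. Then $\Phi=K$ and $Ks/2=50vm$, so that $p\ge e^{-11K}=R^{-1/4}$. Since $M\ge D/2$, we have
\begin{align}
\label{EqnExponent}
Mp^2/m\ge c\sqrt R\,\log n .
\end{align}

Fix $j\le n$, and consider the i.i.d.\ variables $Y_a=\one\{a\in\mathcal A_k\}(q-\xi_j(a))$. They lie in an interval of length one, and have variance at most $q$. If $j\in B_k$, their mean is at least $50pv$ by exchangeability. Otherwise, their mean is zero by independence.

Since $pv/200\le q$, Bernstein's inequality shows that their average falls more than $pv/200$ below its mean with probability at most
\[
\exp\big(-M(pv/200)^2/(3q)\big)\le\exp(-cMp^2/m).
\]
A Chernoff bound also gives $pM/2\le|\mathcal A_k|\le2pM$, except with probability $2e^{-pM/8}$. By~\eqref{EqnExponent} and a union bound, if $R_0$ is large enough, these estimates hold for all $j$ and $k$ with probability at least $1-1/n$.

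On this event, all non-negative weights $w_1,\dots,w_n$ with sum at most one satisfy
\[
\sum_{a\in\mathcal A_k}\sum_jw_j\big(q-\xi_j(a)\big)\ge pMv\Big(50\sum_{j\in B_k,\,j\ge1}w_j-\frac1{200}\Big).
\]
Dividing by $|\mathcal A_k|$, we see that the maximum of the inner sum over $a$ is always at least $-v/100$. It is at least $v$ when the weight on $B_k$ is at least $1/8$. Taking $w_j=w_{kj}$ verifies~\eqref{EqnCond} for all stepsizes and all averaging weights at once. \qed

\subsection{Proof of part (b)}

Here $L=1$ and $M=D/2$. We condition on the random seed of the rule. The weight $w_{kj}$ is not predictable, because it involves stepsizes after time $j$, but these enter only through a common factor. For $1\le i\le j$, define
\[
d_{ij}=\frac{\lambda_jG_j/H}{\prod_{l=i+1}^j(1-\lambda_l)},
\]
with $d_{ij}=0$ if the denominator vanishes or if $j<i$. This is a function of $X_1,\dots,X_{j-1}$.

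Let $\eta=v/200$, and let $\mathcal S$ be the set of integer powers of two in $[q\eta/(2nK),\,1/\eta]$. We have $|\mathcal S|\le C\log n$. Apply Lemma~\ref{LemAnti} to the weights $(d_{ij})_{j<k}$, for every $i<k\le n+1$ and every scale in $\mathcal S$. The probability that any of the resulting events occurs is at most
\[
Cn^2(\log n)\exp\big(-Me^{-11K}\big)=Cn^2(\log n)\exp\big(-\tfrac12R^{3/4}\log n\big)\le1/n
\]
when $R_0$ is large enough. Suppose that none occurs.

Condition~\eqref{EqnCond} is trivial for $k=1$, so fix $k\ge2$. Put $\pi_j=\prod_{l=j+1}^{k-1}(1-\lambda_l)$, so that $\Lambda_{kj}=\pi_j-\pi_{j-1}$ and $\pi_{k-1}=1$. Let $i\ge1$ be the smallest index with $\pi_i\ge\eta$. Then
\[
\sum_{j<i}w_{kj}\le\eta,\qquad\text{and}\qquad w_{kj}=\pi_id_{ij}\quad\text{for $i\le j<k$}.
\]
If $\sum_{j\ge i}w_{kj}\le\eta$, then the total weight is at most $2\eta=v/100<1/8$, and~\eqref{EqnCond} holds.

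Otherwise, consider the function $\Phi(s)=q\sum_{j\ge i}\phi(w_{kj}/s)$. It is continuous and strictly decreasing, with $\Phi(1)\le q<K$. One of its weights is at least $\eta/n$, so that $\Phi(q\eta/(nK))\ge K$. Hence $\Phi(s_*)=K$ for some $s_*\in[q\eta/(nK),1]$.

Choose $s\in(s_*/2,s_*]$ such that $s/\pi_i$ is a power of two. This power belongs to $\mathcal S$. Since $\phi(2x)\le4\phi(x)$, we also have $K\le\Phi(s)\le4K$. The event for $(i,k,s/\pi_i)$ does not occur, and therefore
\[
Z_k\ge\frac{Ks}{2}-\eta\ge\frac{Ks_*}{4}-\eta .
\]
This proves the first condition in~\eqref{EqnCond}.

For the second, suppose that $\sum_{j\ge k-m}w_{kj}\ge1/8$. The indices $j\ge\max\{i,k-m\}$, of which there are at most $m$, then carry weight at least $1/8-\eta\ge1/10$. Let $\rho=\sqrt{K/(qm)}\le1$, so that $q\rho=100v$. Summing the inequality $\phi(x)\ge\rho x-\rho^2/4$ over these indices gives
\[
K=\Phi(s_*)\ge\frac{q\rho}{10s_*}-\frac{qm\rho^2}{4}=\frac{10v}{s_*}-\frac K4 .
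\]
Thus $Ks_*\ge8v$, and $Z_k\ge2v-\eta\ge v$. \qed

\section{Proof of Theorem~\ref{ThmUpper}}
\label{AppUpper}

Let $c_1>0$ be a small universal constant. If the constant in the assumption on $n$ is large enough, then $HD\le n$ and
\begin{align}
\label{EqnSmall}
\lambda\le\kappa\le\frac18,\qquad\text{and}\qquad\kappa\big(H+\sqrt D\big)\le\frac{c_1}{\log n}.
\end{align}
In the third phase we therefore have $\lambda/2\le\lambda_k\le3\lambda/2\le1/2$. Write $\sbar(z)=\sigma(z)+1$, and note that $|W_k(z)|\le2H$ and $\sbar(z)\le2H$.

\subsection{The first two phases}

We use two published results.
\begin{itemize}
\item Azar et al.~\cite[Theorem 1]{AzaMunKap12}: for rewards in $[0,1]$ and $\epsilon,\delta\in(0,1)$, model-based $Q$-iteration with $CH^3\epsilon^{-2}\log(CD/\delta)$ samples per pair has $\ell_\infty$-error at most $\epsilon$ with probability at least $1-\delta$.
\item Maurer and Pontil~\cite[Theorem 10]{MauPon09}: for $N\ge2$ i.i.d.\ variables in $[0,1]$, the square root of the unbiased sample variance is within $\sqrt{2\log(2/\delta)/(N-1)}$ of the standard deviation with probability at least $1-\delta$.
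\end{itemize}

\begin{lemma}[Calibration]
\label{LemCalib}
With probability at least $1-2/n$ over the first $2N$ samples, we have $\|\pilot-\ts\|_\infty\le\epsilon_0:=C\sqrt{H^3(\log n)/n}$. On the same event, conditionally on these samples, the following bounds hold for all $k>2N$ and all $z$:
\[
|\E\psi_k(z)|\le D^{-1/2},\qquad\operatorname{var}\psi_k(z)\le1,\qquad\E[\psi_k(z)W_k(z)]\ge\sbar(z)-3 .
\]
\end{lemma}

\begin{proof}
After an affine rescaling of the rewards, the first result gives the bound on $\pilot$ with probability at least $1-1/n$. By the assumption on $n$, we have $\epsilon_0\le1/4$. Condition on such a pilot, and drop $z$ from the notation.

The variable $Y_k=\Emp_k(\pilot)$ lies in $[-H,H]$, and differs from $\ts+W_k$ by at most $1/4$. Its standard deviation $\widetilde\sigma$ thus satisfies $|\widetilde\sigma-\sigma|\le1/4$, and $\E[Y_kW_k]\ge\sigma^2-\sigma/4$.

Now apply the second result and Bernstein's inequality, with a union bound over $z$. With probability at least $1-1/n$, every pair satisfies
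\[
|\widehat\sigma-\widetilde\sigma|\le CH\sqrt{\frac{\log n}{n}}\le\frac14
\quad\text{and}\quad
|\widehat\mu-\E Y_k|\le C\Big(\widetilde\sigma\sqrt{\frac{\log n}{n}}+\frac{H\log n}{n}\Big)\le\frac{\widetilde\sigma+3/4}{\sqrt D}.
\]
The first two claims follow because $\widehat\sigma+1\ge\widetilde\sigma+3/4$. For the third, note that $\widehat\sigma+1\in[\sigma+\frac12,\sigma+\frac32]$, so that
\[
\E[\psi_kW_k]\ge\frac{\sigma^2}{\sigma+3/2}-\frac14\ge\sigma-\frac74\ge\sbar-3 .\qedhere
\]
\end{proof}

\subsection{The drift produced by the stepsizes}

From now on, we condition on first-phase and second-phase samples for which Lemma~\ref{LemCalib} holds. For $k>2N$, define
\[
\delta(z)=\frac{\kappa\sbar(z)}{2}
\qquad\text{and}\qquad
\zeta_k(z)=\lambda_k\big\{\chi_k(z)W_k(z)+\delta(z)-8\kappa\big\}.
\]

\begin{lemma}[Sums over intervals]
\label{LemDrift}
With probability at least $1-1/n$, we have $\sum_{k=j}^l\zeta_k(z)\le\delta(z)$ for all pairs $z$ and all $2N<j\le l\le n$.
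\end{lemma}

\begin{proof}
Let $\E_k$ denote expectation given $X_1,\dots,X_{k-1}$, and set $U_k=\kappa\sum_z\chi_k(z)\psi_k(z)$. Under this conditioning, the signs $\chi_k$ are fixed and the summands of $U_k$ are independent. Each summand is within $2\kappa H$ of its mean. By Lemma~\ref{LemCalib}, we have $|\E_kU_k|\le\kappa\sqrt D$, and the conditional variance of $U_k$ is at most $\kappa^2D$.

Bernstein's inequality and~\eqref{EqnSmall} then show that $|U_k|>1/2$ has conditional probability at most $n^{-3}$, provided that $c_1$ is small enough. Since $|U_k|\le2\kappa HD$, the effect of the projection is bounded as
\[
\E_k\big|(U_k-[U_k])W_k(z)\big|\le4\kappa H^2Dn^{-3}\le\kappa .
\]
The variable $W_k(z)$ has mean zero and is independent of $\psi_k(z')$ for $z'\ne z$. Hence $\E_k[U_k\chi_k(z)W_k(z)]=\kappa\,\E[\psi_k(z)W_k(z)]$. Dropping $z$ from the notation, we obtain
\[
\E_k[\lambda_k\chi_kW_k]\le-\lambda\kappa(\sbar-4).
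\]
Using $\lambda/2\le\lambda_k\le3\lambda/2$ and $|\delta-8\kappa|\le\sbar$, we deduce that
\[
\E_k\zeta_k\le-\frac{\lambda\kappa\sbar}{4},\qquad\E_k\zeta_k^2\le9\lambda^2\sbar^2,\qquad|\zeta_k|\le6\lambda H .
\]

Let $t=\kappa/(36\lambda\sbar)$, so that $|t\zeta_k|\le\kappa H/6\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_ke^{t\zeta_k}\le1$. The sum over any fixed interval therefore exceeds $\delta$ with probability at most
\[
e^{-t\delta}=e^{-\kappa^2/(72\lambda)}\le n^{-4}.
\]
A union bound over the at most $Dn^2\le n^3$ choices of $(z,j,l)$ completes the proof.
\end{proof}

\subsection{Completing the proof}

We argue pathwise on the event of Lemma~\ref{LemDrift}. Let $\Delta_k=\theta_k-\ts$ and $\epsilon_1=\epsilon_0+8\kappa H$. Define $b_{2N+1}=H$ and $b_{k+1}=(1-\lambda_k/H)b_k$. We claim that
\begin{align}
\label{EqnInduct}
\|\Delta_k\|_\infty\le b_k+\epsilon_1\qquad\text{for $2N<k\le n+1$}.
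\end{align}
This holds at $k=2N+1$, where $\theta_k=0$. Assume that it holds for all $k\le l$. Fix a pair $z$ and a sign $\chi\in\{-1,1\}$, and set $e_k=\chi\Delta_k(z)-b_k-\epsilon_1$. We must show that $e_{l+1}\le0$.

We have
\[
\Delta_{k+1}=(1-\lambda_k)\Delta_k+\lambda_k\big\{\Emp_k(\theta_k)-\Emp_k(\ts)+W_k\big\}.
\]
Contractivity, the induction hypothesis and the bound $(1-\gamma)\epsilon_1\ge8\kappa$ give
\begin{align}
\label{EqnStep}
e_{k+1}\le(1-\lambda_k)e_k+\lambda_k\big\{\chi W_k(z)-8\kappa\big\}\qquad\text{for $2N<k\le l$}.
\end{align}
Let $i\le l$ be the last index with $\chi\Delta_i(z)\le b_i+\epsilon_0$. Such an index exists, since $2N+1$ qualifies. Then $e_i\le-8\kappa H$, and~\eqref{EqnStep} yields
\[
e_{i+1}\le-4\kappa H+3\lambda H\le-\kappa H\le-\delta(z).
\]
If $i=l$, we are done.

Otherwise, for $i<k\le l$ we have $\chi\Delta_k(z)>\epsilon_0\ge\|\pilot-\ts\|_\infty$, and hence $\chi_k(z)=\chi$. For these indices,~\eqref{EqnStep} becomes
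\[
e_{k+1}+\delta(z)\le(1-\lambda_k)\big(e_k+\delta(z)\big)+\zeta_k(z).
\]
Since $e_{i+1}+\delta(z)\le0$, unrolling gives
\[
e_{l+1}+\delta(z)\le\sum_{k=i+1}^l\Big\{\prod_{j=k+1}^l(1-\lambda_j)\Big\}\zeta_k(z).
\]
The coefficients in braces are non-negative and non-decreasing in $k$, and the last equals one. The right side is thus a convex combination of the sums $\sum_{k=j}^l\zeta_k(z)$ with $i<j\le l$. By Lemma~\ref{LemDrift}, it is at most $\delta(z)$. Hence $e_{l+1}\le0$, which proves~\eqref{EqnInduct}.

The third phase has at least $n/3$ steps, so $b_{n+1}\le He^{-\lambda n/(6H)}=H/n$. The events that we have used fail with total probability at most $3/n$, and the error never exceeds $2H$. Therefore
\[
\E\|\Delta_{n+1}\|_\infty\le\epsilon_0+8\kappa H+\frac{7H}{n}\le C\,\frac{H^{3/2}\log n}{\sqrt n},
\]
as claimed. \qed

\section{Proof of Theorem~\ref{ThmMain}}
\label{AppMain}

\paragraph{Upper bounds.}
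We use Theorem~2 of Li et al.~\cite{Li24}. It applies to rewards in $[0,1]$, an initialization in $[0,H]$, $\gamma\ge1/2$ and $\epsilon\le1$. It states that a suitable deterministic schedule achieves $\ell_\infty$-error at most $\epsilon$ with probability at least $1-\delta$, whenever
\[
n\ge CH^4\epsilon^{-2}(\log^4n)\log(Dn/\delta).
\]
The change of variables $r\mapsto(r+1)/2$ and $\theta\mapsto(\theta+H)/2$ puts our problem in this form. Taking accuracy $\epsilon/4$ and $\delta=\epsilon/(4H)$ gives $\Ton\le\Tpre\le C\ell^5H^4/\epsilon^2$. Theorem~\ref{ThmUpper} gives $\Ton\le C\ell^4(H^3/\epsilon^2+HD)$. The inequality $\Toff\le\Ton$ is immediate.

\paragraph{The minimax lower bound.}
For completeness, we recall the standard two-point argument~\cite{AzaMunKap12}. Take the two-state example with a single action. Let its exit probability be either $q=1/H$ or $q(1+\rho)$, where $\rho=42\epsilon/H\le1$. The two values of $\ts$ at the root differ by
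\[
\frac{\gamma\rho H}{(1+\gamma)(1+\gamma+\gamma\rho)}\ge\frac{\rho H}{7}=6\epsilon .
\]
The Kullback--Leibler divergence between the laws of $n$ samples is at most $2nq\rho^2$. If this is at most $1/2$, then so is their total variation distance. Any estimator then has expected error at least $3\epsilon/2$ under one of the two laws. Hence
\begin{align}
\label{EqnMinimax}
\Tpre\ge\Toff\ge cH^3/\epsilon^2 .
\end{align}
In particular, when $H\ge C$, both complexities exceed $H^2\log(2R_0)$.

\paragraph{Offline rules.}
Let $n=\Toff$. If $HD<2R_0\,n\log n$, then $n\ge cHD/\ell$. Otherwise, take $A=\lceil R_0\,n\log n/(2H)\rceil$. The MDP $\Mdp_{A,1}$ has $2A\le D$ pairs, and its ratio $R$ in Theorem~\ref{ThmLower}(a) lies in $[R_0,2R_0]$. That theorem gives $\epsilon\ge cH^2/\sqrt n$, so that $n\ge cH^4/\epsilon^2$. Combining the two cases with~\eqref{EqnMinimax}, we obtain
\[
\Toff\ge c\max\Big\{\frac{H^3}{\epsilon^2},\ \min\Big\{\frac{H^4}{\epsilon^2},\frac{HD}{\ell}\Big\}\Big\}\ge\frac{c\,\Psi}{2\ell}.
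\]

\paragraph{Predictable rules.}
Let $n=\Tpre$. We may assume that $n\le H^4/\epsilon^2$, so that $\log n\le4\log(H/\epsilon)$. Take $A=\lceil(R_0/2)\log n\rceil$. The assumption on $D$ ensures that $2A\le D$, and the ratio $R$ in Theorem~\ref{ThmLower}(b) lies in $[R_0,2R_0]$. We again obtain $\epsilon\ge cH^2/\sqrt n$, and so $\Tpre\ge cH^4/\epsilon^2$. \qed

\end{document}
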